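\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{Self-Bounding Functions and the Convex Distance Inequality on Arbitrary Dependency Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paulin proved concentration for $\alpha$-self-bounding functions, and Talagrand's convex distance inequality, for random variables that are local functions of independent ones. We prove such inequalities assuming only a dependency graph, meaning that non-adjacent sets of variables are independent. On a graph with $n$ vertices, the loss against the independent case is $O(\tau\log^2 n)$, where $\tau$ is an $\ell^2$ analogue of treewidth that is bounded for planar graphs. For bounded degree the loss is $O(\tau\log n)$. A loss of order $\tau$ is unavoidable on every graph, and a loss of order $\tau\log^2 n$ is unavoidable on some graphs of unbounded degree.
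\end{abstract}

\section{Introduction}
A dependency graph records which parts of a random vector are independent, and says nothing about how strongly the other parts depend on each other. We use the following standard form of this notion.

\begin{definition}[GD]
A random vector $X=(X_1,\ldots,X_n)$ satisfies \emph{(GD)} with the graph $\G$ on $[n]$ if $X_{A}$ and $X_{A'}$ are independent whenever $A,A'\subset[n]$ are disjoint and no edge joins them. It satisfies \emph{(GD, $m$)} if, in addition, $\G$ has maximum degree at most $m-1$.
\end{definition}

For sums of such variables, Janson \cite{Janson} proved Hoeffding and Bernstein inequalities. Paulin \cite{Paulin} treated $\alpha$-self-bounding functions and Talagrand's convex distance under a stronger assumption, hypergraph dependence, which requires $X$ to be a local function of independent variables. He asked whether (GD, $m$) is enough for the concentration of general functions.

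The closest later results are those of Zhang, Liu, Wang and Wang \cite{ZLWW} and Zhang \cite{Zhang}; see also the survey \cite{ZA}. They concern Hamming Lipschitz functions, and rely on partitioning $\G$ along a forest. On the square grid with $n$ vertices their bound loses a factor of order $\sqrt n$. Ralaivola and Amini \cite{RA} treat fractionally self-bounding functions by means of fractional colorings. Convex distance inequalities are also known under quantitative mixing conditions \cite{Marton96,Marton03,Samson} and under Dobrushin's condition \cite{PaulinDob}.

We extend the concentration theorem of \cite{Paulin} to every dependency graph. The loss is controlled by a graph parameter $\tau(\G)$. We show that the best possible loss always lies between constant multiples of $\tau(\G)$ and $\tau(\G)\log^2 (2n)$, and that the upper end is attained. On the square grid our loss is $O(\log n)$.

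\subsection{Main definitions}
The vector $X$ takes values in a product $\Lambda=\Lambda_1\times\ldots\times\Lambda_n$ of standard Borel spaces, and all given sets and functions are measurable. For $c\in\R_+^n$ and $A\subset[n]$ we write $c(A):=\sum_{v\in A}c_v$. We denote the restriction of $c$ to $A$ by $c_A$, and the Euclidean norm by $\|\cdot\|$. The letters $C$ and $c_*$ stand for positive universal constants, which may change from line to line.

\begin{definition}[HD, \cite{Paulin}]
$X$ satisfies \emph{(HD, $k$, $l$)} if there are independent variables $Y_j$ such that each $X_v$ is a function of at most $k$ of them, and each $Y_j$ is used by at most $l$ coordinates of $X$.
\end{definition}

Such a vector satisfies (GD) with the graph that joins two coordinates when they use a common $Y_j$. In the other direction, there are one-dependent sequences that are not block factors of independent ones \cite{BGM}.

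A \emph{bramble} \cite{ST} is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. A \emph{hitting set} of a bramble is a vertex set that meets all of its members.

\begin{definition}
$\tau(\G)$ is the smallest number such that, for every $c\in\R_+^n$, every bramble of $\G$ has a hitting set $U$ with $c(U)^2\le\tau(\G)\|c\|^2$.
\end{definition}

Clearly $\tau(\G)\ge1$. In every tree decomposition, some bag hits a given bramble. Moreover, some bramble has no hitting set with fewer than $\tw(\G)+1$ vertices, where $\tw$ is the treewidth \cite{ST}. Therefore
\begin{equation}\label{twtau}
\frac{(\tw(\G)+1)^2}{n}\le\tau(\G)\le\tw(\G)+1.
\end{equation}

\subsection{$\alpha$-self-bounding functions and the convex distance}
\begin{definition}[\cite{Paulin}]
Let $a,b\ge0$. A function $f:\Lambda\to\R$ is \emph{weakly $\alpha$-$(a,b)$-self-bounding} if there is $\alpha:\Lambda\to\R_+^n$ such that for all $x,y\in\Lambda$,
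\[
f(x)-f(y)\le\sum_{v}\alpha_v(x)\II[x_v\ne y_v],\qquad \|\alpha(x)\|^2\le af(x)+b.
\]
\end{definition}

This class contains the $\alpha$-$(a,b)$-self-bounding functions of \cite{Paulin}. Constant $\alpha$ gives the weighted Hamming Lipschitz functions. Talagrand's convex distance \cite{Talagrand} from a nonempty set $S\subset\Lambda$ is the universally measurable function
\[
d_T(x,S):=\sup_{\alpha\in\R_+^n,\ \|\alpha\|\le1}\ \inf_{y\in S}\ \sum_v\alpha_v\II[x_v\ne y_v].
\]
Taking $\alpha(x)$ to be a maximizer shows that it is weakly $\alpha$-$(0,1)$-self-bounding. The result that we extend is the following.

\begin{thm}[Theorem 2.2 and Corollary 2.2 of \cite{Paulin}]\label{thmold}
Let $X$ satisfy (HD, $k$, $l$). If $f$ is weakly $\alpha$-$(a,b)$-self-bounding, then $f(X)/l$ is a weakly $(ka,kb/l)$-self-bounding function of the $Y_j$ in the sense of \cite{BLM}. Moreover, for $t\ge0$,
\[
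\PP(X\in S)\,\PP(d_T(X,S)\ge t)\le \exp\left(-\frac{t^2}{10kl}\right).
\]
\end{thm}

For $f\ge0$, the tail bounds of \cite{BLM} then apply with variance factor $kl(a\E f(X)+b)$.

\section{Results}
In our main theorem, (HD) is replaced by (GD), and $kl$ by a quantity that depends only on the graph.

\begin{thm}\label{thmmain}
Let $X$ satisfy (GD) with a graph $\G$ on $n$ vertices, of maximum degree $m-1$. For a sufficiently large universal constant $C$, put
\[
\kappa:=C\,\tau(\G)\,\log(2n)\,\min\{m^2,\log(2n)\}.
\]
\begin{enumerate}
\item If $f$ is weakly $\alpha$-$(a,b)$-self-bounding and $f(X)$ is integrable, then for $t>0$,
\begin{align}
\PP(f(X)\ge\E f(X)+t)&\le2\exp\left(-\frac{t^2}{\kappa(a\E f(X)+b+at)}\right),\label{upper}\\
\PP(f(X)\le\E f(X)-t)&\le2\exp\left(-\frac{t^2}{\kappa(a\E f(X)+b)}\right).\label{lower}
\end{align}
\item If $\PP(X\in S)>0$, then $\E\exp(d_T^2(X,S)/\kappa)\le2/\PP(X\in S)$, and for $t\ge0$,
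\begin{equation}\label{tal}
\PP(X\in S)\,\PP(d_T(X,S)\ge t)\le\exp(-t^2/\kappa).
\end{equation}
\end{enumerate}
\end{thm}

The next theorem shows that $\tau(\G)$ is needed on every graph, and that both logarithms are needed on some graphs.

\begin{thm}\label{thmsharp}
\begin{enumerate}
\item For every graph $\G$ there are a finite-valued vector $X$ satisfying (GD) with $\G$, and a set $S$, such that
\[
\PP(X\in S)=\PP\big(d_T(X,S)\ge\sqrt{\tau(\G)}\big)=1/2.
\]
\item For every sufficiently large $n$ there are a graph $\G$ on $n$ vertices, a finite-valued vector $X$ satisfying (GD) with $\G$, and a set $S$, such that
\[
\PP(X\in S)\ge c_*,\qquad \PP\big(d_T(X,S)\ge c_*\sqrt{\tau(\G)}\,\log n\big)\ge c_*.
\]
\end{enumerate}
\end{thm}

Substituting these examples into \eqref{tal} gives the following.

\begin{corollary}\label{corsharp}
Let $\kappa^*(\G)$ be the smallest $\kappa$ for which \eqref{tal} holds for all $X$ satisfying (GD) with $\G$, all $S$ and all $t$. Then for every graph on $n$ vertices,
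\[
\frac{\tau(\G)}{\log4}\le\kappa^*(\G)\le C\tau(\G)\log^2(2n).
\]
The maximum of $\kappa^*(\G)/\tau(\G)$ over graphs on $n$ vertices is of exact order $\log^2n$.
\end{corollary}

\begin{remark}
Up to constants, the same lower bounds apply to part 1 of Theorem \ref{thmmain}. Indeed, if $f=d_T(\cdot,S)$ vanishes with probability at least $c_*$ and is at least $t$ with probability at least $c_*$, then one of its two tails at distance $t/2$ from the mean has probability at least $c_*$.
\end{remark}

\begin{remark}
Bounded degree expanders have linear treewidth, so by \eqref{twtau} no bound in terms of $m$ alone is possible under (GD, $m$). For a vector satisfying (HD, $k$, $l$), either of $kl$ and $\kappa$ can be the smaller. The graphs in part 2 of Theorem \ref{thmsharp} have unbounded degree; we do not claim that the single logarithm is optimal for bounded degree.
\end{remark}

\section{Applications}
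\subsection{Planar dependency graphs}
\begin{thm}\label{thmplanar}
Every planar graph satisfies $\tau(\G)\le C$. Hence, for a planar dependency graph, Theorem \ref{thmmain} holds with $\kappa=C\log(2n)\min\{m^2,\log(2n)\}$.
\end{thm}

\subsection{Eigenvalues of a random matrix with (GD) entries}
The following is a counterpart of Theorem 3.2 of \cite{Paulin}, which assumes (HD). For independent entries see \cite{AKV,Meckes}.

\begin{thm}\label{thmeig}
Let $M$ be a random real symmetric $n\times n$ matrix with entries in $[-1,1]$ and eigenvalues $\lambda_1\ge\ldots\ge\lambda_n$. Suppose that $(M_{ij})_{i\le j}$ satisfies (GD), and let $\kappa$ be the constant of Theorem \ref{thmmain} for its graph. Then for $1\le s\le n$ and $t>0$,
\[
\PP(|\lambda_s-\E\lambda_s|\ge t)\le8\exp\left(-\frac{t^2}{32s\kappa}\right).
\]
If, for an integer $r\ge1$, any two sets of these entries whose positions are at $\ell^\infty$ distance greater than $r$ are independent, then the bound holds with $\kappa=Cr^2\log(2n)$.
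\end{thm}

\section{Proofs}
We use the transportation method of Marton and Samson \cite{Marton96,Marton03,Samson}, in which one law is turned into another one step at a time. The difficulty is that a vertex of large degree is affected by many steps. We therefore construct a coupling whose changes come in clusters, so that a long interval of steps is usually left untouched. We then order the steps by dissecting the graph.

\subsection{A coupling that rarely touches an interval}
It is convenient to work with continuous martingales. Let $P$ be Wiener measure on paths indexed by $[0,N]$, with filtration $(\F_t)$. \emph{Step} $s\in[N]$ of a path is its increment process on $[s-1,s]$. All laws of paths below are absolutely continuous with respect to $P$. Suppose that $X$ is a function of the path, and that $\Gamma_1,\ldots,\Gamma_N\subset[n]$ are such that, under $P$,
\begin{equation}\label{influence}
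\text{the conditional law of $X_{\Gamma_s^c}$ given $\F_s$ is $\F_{s-1}$-measurable, for each $s$.}
\end{equation}
An \emph{edit} from a law $\lambda$ to a law $\lambda'$ is a random triple $(\omega,\omega',Z)$ with $\omega\sim\lambda$, $\omega'\sim\lambda'$ and $Z\subset[N]$, such that $X(\omega)$ and $X(\omega')$ agree outside $\bigcup_{s\in Z}\Gamma_s$. We call $\omega$ its \emph{source}. An \emph{interval} is a set of steps $(a,b]=\{a+1,\ldots,b\}$.

\begin{proposition}\label{propcoupling}
Let $\rho$ be a probability density with respect to $P$, with $D:=\E_P\,\rho\log\rho<\infty$. There are numbers $d_s\ge0$ with $\sum_sd_s\le C(D+1)$ such that the following hold, both for edits from $\rho P$ to $P$ and for edits from $P$ to $\rho P$.
\begin{itemize}
\item[(a)] Some edit satisfies $\E\big[\PP(Z\cap I\ne\emptyset\mid\omega)^2\big]\le\log(2N)\sum_{s\in I}d_s$ for every interval $I$.
\item[(b)] Some edit satisfies $\E\big[\PP(s\in Z\mid\omega)^2\big]\le d_s$ for every step $s$.
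\end{itemize}
\end{proposition}

Edits are built from the following operation, which we call \emph{replacing step $s$}. Suppose that a random path $\omega$ is $\HH$-measurable up to time $s$ and, given the $\sigma$-field $\HH$, continues as a Brownian motion. Let $\eta$ be an $\HH$-measurable path on $[0,s]$ that agrees with $\omega$ up to time $s-1$. Draw $\omega'$ from $P$, conditioned to begin with $\eta$ and to satisfy $X_{\Gamma_s^c}(\omega')=X_{\Gamma_s^c}(\omega)$. By \eqref{influence}, the law of $X_{\Gamma_s^c}(\omega)$ given $\HH$ is exactly the $P$-law of $X_{\Gamma_s^c}$ given the beginning $\eta$. Hence, given $\HH$, the path $\omega'$ is a Brownian continuation of $\eta$. We may also do this only on an event in $\HH$, and leave $\omega$ unchanged elsewhere.

We first treat densities close to $1$.

\begin{lemma}\label{lemlocal}
Let $M$ be a continuous $P$-martingale with $M_0=0$ and $|M|\le1/2$, and let $H\ge1$ be an integer. There are edits from $(1+M_N)P$ to $P$ satisfying, respectively,
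\begin{itemize}
\item[(a)] $\E\big[\PP(Z\cap(a,b]\ne\emptyset\mid\omega)^2\big]\le CH\,\E_P(M_b-M_a)^2+C4^{-H}$ for every interval;
\item[(b)] $\E\big[\PP(s\in Z\mid\omega)^2\big]\le C\,\E_P(M_s-M_{s-1})^2$ for every step.
\end{itemize}
In both, $Z$ contains no step during which $M(\omega)$ is constant.
\end{lemma}

\begin{proof}
\emph{A reduction.} It is enough to construct, under some measure $Q$ with a filtration $(\HH_t)$, an adapted path $W$ of law $(1+M_N)P$ and a set $Z$ with $\{s\in Z\}\in\HH_s$, satisfying the required bounds and
\begin{equation}\label{dominated}
Q(\text{step $s$ of }W\in\cdot\,,\ s\notin Z\mid\HH_{s-1})\le P(\text{step }s\in\cdot\,).
\end{equation}
Indeed, start with $W$, and go through $s=N,\ldots,1$. If $s\in Z$, replace step $s$ by a fresh sample from the normalized difference of the two sides of \eqref{dominated}. By backward induction, the path obtained after treating $s$ agrees with $W$ up to time $s-1$ and, given $\HH_{s-1}$, continues as a Brownian motion. The final path has law $P$, and we obtain an edit with source $W$.

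For (b), put each $s$ in $Z$ with probability $\big(1-\frac{1+M_{s-1}}{1+M_s}\big)_+$, independently given $W$. Then \eqref{dominated} holds, and this probability is at most $2|M_s-M_{s-1}|$. The rest of the proof concerns (a).

\emph{Construction.} We use the nested crossing times of $M$, as in Knight's embedding of random walks \cite{Knight}. Put $A:=4\sqrt H$ and $\delta_j:=2^{-j-1}/A$ for $1\le j\le H$. Let $R_j(t)$ be the last point of $\delta_j\mathbb{Z}$ visited by $M$ up to time $t$. We say that \emph{level $j$ ticks} when $R_j$ changes. There are finitely many ticks, and a tick of level $j$ is also a tick of all levels greater than $j$. Define
\[
m_0(t):=1+M_t,\qquad m_j(t):=2^{-j-1}+M_t-R_j(t)\quad(1\le j\le H),\qquad m_{H+1}:=0,
\]
and $w_j:=m_j-m_{j+1}$ for $0\le j\le H$. Since $|M-R_j|\le\delta_j$, all $w_j$ are positive. Between ticks, $w_0,\ldots,w_{H-1}$ are constant.

Let $W$ have law $P$. Using independent extra randomness, define a right-continuous process $J_t\in\{0,\ldots,H\}$ as follows. The initial state has law $(w_j(0))_j$, and $J$ is constant between ticks. At a tick whose smallest ticking level is $i+1$, a state less than $i$ is kept. A state at least $i$ is redrawn from the law $(w_j/m_i)_{j\ge i}$, computed with the new values of the $w_j$. Let $(\HH_t)$ be generated by $W$ and $J$. Until the end of the proof, $\E$ refers to this construction, in which $W$ is an $(\HH_t)$-Brownian motion.

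Let $L_0=1$ and $dL_t=L_t\II[J_t=H]\,dM_t/m_H(t)$. Thus $L$ is a positive continuous local martingale. Between ticks it is proportional to $m_H$ if $J=H$, and constant otherwise. Induction over the ticks gives
\begin{equation}\label{weights}
\E\big[L_t\II[J_t=j]\mid W\big]=w_j(t),
\end{equation}
because a redraw preserves the total weight $m_i$ of the states $j\ge i$. In particular $\E[L_N\mid W]=1+M_N$. So $L$ is a martingale, and $W$ has the required law under the measure $Q$ with density $L_N$.

Let $Z$ be the set of steps during which $L$ is not constant. Since $L_s=L_{s-1}$ on $\{s\notin Z\}$, \eqref{dominated} holds. Also, $M$ is not constant during any step of $Z$.

\emph{The future of $W$ says little about $J$.} Fix a time $a$. Let $e_j$ be the first tick of level $j$ after $a$, or $\infty$ if there is none. Put $e_{H+1}:=a$ and $e_0:=\infty$, so that $e_{H+1}\le\ldots\le e_0$. Write $m_i^a(t):=m_i(a)+M_t-M_a$. We claim that for $t\ge a$, on $\{J_a=j\}$,
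\begin{equation}\label{product}
\E[L_t/L_a\mid W,\HH_a]=K_j(a,t):=\prod_{i=0}^jF_i,\qquad F_i:=\frac{m_i^a(e_i\wedge t)}{m_i^a(e_{i+1}\wedge t)}.
\end{equation}
If $j<H$, then $J$ and $L$ are constant until the redraw at $e_{j+1}$. If $j=H$, then $L$ gains the factor $F_H$ until the redraw at $e_H$. Suppose now that the state has been redrawn at a time $e_{i+1}<e_i$. Until $e_i$ it stays in $\{i,\ldots,H\}$. As in \eqref{weights}, its $L$-weighted law stays a fixed multiple of $(w_k)_{k\ge i}$, so the total weight gains the factor $F_i$. At $e_i$ the state is redrawn again. Levels with $e_{i+1}=e_i$ have $F_i=1$, and \eqref{product} follows.

The factors $F_H,\ldots,F_0$ belong to successive time intervals. By optional stopping, each has conditional mean one at the start of its interval. Moreover $F_0\le3$, and $|F_i-1|\le2/(A-1)$ for $i\ge1$. Therefore
\begin{equation}\label{second}
\E\big[K_j(a,N)^2\mid\F_a\big]\le9\left(1+\frac4{(A-1)^2}\right)^H\le9e.
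\end{equation}

Now fix an interval $(a,b]$, and let $\xi:=\II[Z\cap(a,b]\ne\emptyset]$. The variables $y_j:=\E[\xi L_b\II[J_b=j]\mid W]$ are $\F_b$-measurable, and by \eqref{product},
\[
\E_Q[\xi\mid W]=\frac1{1+M_N}\sum_jy_jK_j(b,N).
\]
By \eqref{second} and Minkowski's inequality, applied conditionally on $\F_b$,
\begin{equation}\label{smoothing}
\E_Q\big[\E_Q[\xi\mid W]^2\big]\le18e\,\E\Big(\sum_jy_j\Big)^2=18e\,\E\big[\E[\xi L_b\mid W]^2\big].
\end{equation}

\emph{The estimate on an interval.} Let $\osc$ be the oscillation of $M$ on $[a,b]$. We show that
\begin{equation}\label{oscbound}
\E[\xi L_b\mid W]\le16A\osc+4\cdot2^{-H}.
\end{equation}
If $\osc\ge\delta_1$, this holds because the left side is at most $3/2$. Otherwise, let $\ell\le H$ be the largest level with $\delta_\ell>\osc$. It ticks at most once between times $a$ and $b$, and $\II[J_t\ge\ell]$ can change only at such a tick. If $\xi=1$, then $J$ equals $H$ at some time in $[a,b]$. Hence
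\[
\xi\le\II[J_a\ge\ell]+\II[J_b\ge\ell].
\]
By \eqref{weights}, $\E[L_b\II[J_b\ge\ell]\mid W]=m_\ell(b)\le2^{-\ell}$. On $\{J_a\ge\ell\}$, the $L$-weighted law of $J$ equals $(w_k)_{k\ge\ell}$ until $e_\ell$. So the argument for \eqref{product}, with $t=b$, gives
\[
\E\big[L_b\II[J_a\ge\ell]\mid W\big]=m_\ell^a(e_\ell\wedge b)\prod_{i<\ell}F_i\le3\cdot2^{-\ell}.
\]
Here the times $e_i\wedge b$, $i\le\ell$, take at most two values, so at most one of these $F_i$ differs from $1$. Finally, either $\ell=H$, or $\delta_{\ell+1}\le\osc$, that is, $2^{-\ell}\le4A\osc$. This proves \eqref{oscbound}.

Part (a) follows from \eqref{smoothing}, \eqref{oscbound} and Doob's inequality $\E\osc^2\le16\,\E(M_b-M_a)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propcoupling}]
We cut the continuous martingale $\rho_t:=\E_P[\rho\mid\F_t]$ into pieces. Put $\sigma_0:=0$. For $1\le k\le N$, let $\theta_k$ be the first time after $\sigma_{k-1}$ at which $|\rho_t/\rho_{\sigma_{k-1}}-1|=1/4$, or $N$ if there is none. Set
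\[
\sigma_k:=\lceil\theta_k\rceil,\qquad M^k_t:=\frac{\rho_{(t\vee\sigma_{k-1})\wedge\theta_k}}{\rho_{\sigma_{k-1}}}-1.
\]
(Where $\rho_{\sigma_{k-1}}=0$, put $\theta_k:=N$ and $M^k:=0$.) Then $\sigma_N=N$. Call step $\sigma_k$ \emph{marked} if $|M_N^k|=1/4$. If $|M^k_N|<1/4$, then $\theta_k=\sigma_k=N$.

Let $\pi_s$ be the probability under $\rho P$ that $s$ is marked, and define
\[
v_{k,s}:=\E_P\big[\rho_{\sigma_{k-1}}(M^k_s-M^k_{s-1})^2\big],\qquad d_s:=C\Big(\frac1N+\pi_s+\sum_kv_{k,s}\Big).
\]
For $|x|\le1/4$ we have $(1+x)\log(1+x)-x\ge2x^2/5$. Since $\rho_t\log\rho_t$ is a submartingale,
\[
\sum_{k,s}v_{k,s}=\sum_k\E_P\big[\rho_{\sigma_{k-1}}(M_N^k)^2\big]\le\frac52\sum_k\E_P\big[\rho_{\theta_k}\log\rho_{\theta_k}-\rho_{\sigma_{k-1}}\log\rho_{\sigma_{k-1}}\big]\le\frac52D.
\]
Also $\rho_{\theta_k}\II[|M^k_N|=1/4]\le20\rho_{\sigma_{k-1}}(M_N^k)^2$, so $\sum_s\pi_s\le50D$. Thus $\sum_sd_s\le C(D+1)$.

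We join $P$ to $\rho P$ through the laws
\[
P=\rho_{\sigma_0}P,\quad\rho_{\theta_1}P,\quad\rho_{\sigma_1}P,\quad\ldots,\quad\rho_{\theta_N}P,\quad\rho_{\sigma_N}P=\rho P.
\]
We glue edits between consecutive laws into a Markov chain, and let $Z$ be the union of their sets.

Between $\rho_{\theta_k}P$ and $\rho_{\sigma_k}P$ we do nothing unless $|M^k_N|=1/4$. In that case we replace step $\sigma_k$: we keep the path up to $\theta_k$, and continue it up to $\sigma_k$ according to $\rho P$. This edit uses only a marked step, and it serves for both directions.

The edit between $\rho_{\sigma_{k-1}}P$ and $\rho_{\theta_k}P$ is called the \emph{$k$th main edit}. It keeps the path up to the integer time $\sigma_{k-1}$. Conditionally on that part of the path, \eqref{influence} holds for the remaining steps, and we apply Lemma \ref{lemlocal}(a) with $H=\lceil\log_2(2N)\rceil$ as follows. The construction is measurable in the conditioning.
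\begin{itemize}
\item In the direction from $\rho P$ to $P$, we use the edit for $M^k$.
\item In the direction from $P$ to $\rho P$, we take one half of the law of the edit for $-2M^k$. We add to it the measure $(\frac12+M^k_N)P$, placed on the triples $(\omega,\omega,\emptyset)$, which we call \emph{idle}. The two marginals have densities $(\frac12-M^k_N)+(\frac12+M^k_N)=1$ and $\frac12+(\frac12+M^k_N)=1+M^k_N$, as required. Given its source, this edit is idle with probability at least $1/4$.
\end{itemize}
The path with law $\rho_{\theta_k}P$ agrees up to time $\theta_k$ with all the paths to its right in the list above. We may therefore read $\theta_k$, $\sigma_k$ and the marks from the path with law $\rho P$.

Fix $I=(a,b]$. If the $k$th main edit uses a step of $I$ and $\sigma_{k-1}>a$, then $\sigma_{k-1}$ is a marked step of $I$. Let $q_k$ be the conditional probability, given the source of the $k$th main edit, that $\sigma_{k-1}\le a$ and this edit uses a step of $I$. Writing $\omega$ for the source of the whole chain, the Markov property gives
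\[
\PP(Z\cap I\ne\emptyset\mid\omega)\le\PP(I\text{ contains a marked step}\mid\omega)+\sum_k\E[q_k\mid\omega].
\]
In both directions, Lemma \ref{lemlocal} gives $\E q_k^2\le CH\sum_{s\in I}v_{k,s}+C4^{-H}$. Moreover, $q_k>0$ only if $\sigma_{k-1}\le a<\theta_k$ holds for the source of the $k$th main edit.

In the direction from $\rho P$ to $P$, this source is the path with law $\rho_{\theta_k}P$. So at most one $q_k$ is nonzero, and we put $q'_k:=q_k$. In the other direction, put $q_k':=4q_k\II[\text{the $k$th main edit is idle}]$. An idle edit does not change the path, so again at most one $q'_k$ is nonzero. In both cases $\E[q_k\mid\omega]\le\E[q'_k\mid\omega]$. By Jensen's inequality,
\[
\E\big[\PP(Z\cap I\ne\emptyset\mid\omega)^2\big]\le2\sum_{s\in I}\pi_s+32\sum_k\E q_k^2.
\]
Since $N4^{-H}\le1/N$, this proves (a). The same argument, with $I=\{s\}$ and Lemma \ref{lemlocal}(b), proves (b).
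\end{proof}

\subsection{Dissecting the graph}
In this subsection $\tau:=\tau(\G)$ and $H:=\lfloor\log_2n\rfloor+1$. For a vertex set $V$, let $\ol V$ consist of $V$ and its neighbors.

A \emph{dissection} is a rooted tree with at most $H$ levels, whose nodes $t$ carry vertex sets $V_t\ne\emptyset$, $B_t$ and $E_t$ with the following properties. At the root, $V_t=[n]$. The sets $V_{t'}$ of the children of $t$ are disjoint, pairwise non-adjacent subsets of $V_t$. Finally,
\begin{equation}\label{cover}
\Gamma_t:=\ol{V_t}\setminus\bigcup_{t'\text{ child of }t}V_{t'}\ \subset\ B_t\cup\bigcup_{u=t\text{ or an ancestor of }t}E_u.
\end{equation}
There are finitely many dissections, each with at most $nH$ nodes. The \emph{cost} of a dissection is the function
\[
\Phi(c):=\sum_tc(B_t)^2+H\sum_tc(E_t)^2,\qquad c\in\R_+^n.
\]

\begin{lemma}\label{lemdissect}
\begin{itemize}
\item[(a)] There is a random dissection with $\E\Phi(c)\le C\tau H\|c\|^2$ for all $c\in\R_+^n$.
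\item[(b)] There is a random dissection with all $E_t$ empty and $\E\Phi(c)\le Cm^2\tau H\|c\|^2$ for all $c\in\R_+^n$.
\end{itemize}
\end{lemma}

\begin{proof}
For every set $B$, the quantity $c(B)^2=\sum_{u,v\in B}(c_u^2c_v^2)^{1/2}$ is a concave function of $(c_v^2)_v$. By the minimax theorem, it is therefore enough to find a suitable dissection for each fixed $c$.

Let $w$ be a measure on a vertex set $R$. We say that $S\subset R$ \emph{halves} $w$ if each component of $R\setminus S$ has measure at most $w(R)/2$. The connected subsets of $R$ of measure greater than $w(R)/2$ intersect pairwise, so they form a bramble. Hence, for each $y\in\R_+^R$, some $S$ halves $w$ and has $y(S)^2\le\tau\|y\|^2$. By minimax again, there is a random set $S$ that halves $w$ and has $\E y(S)^2\le\tau\|y\|^2$ for all $y\in\R_+^R$.

(b) Given $V_t$, put mass $c_u$ on $v$ for each edge $uv$ with $v\in V_t$ and $u\notin V_t$. Let $b_t$ be the total mass. Choose $S_t\subset V_t$ that halves both this measure and the counting measure, with $c(S_t)\le2\sqrt\tau\|c_{V_t}\|$. The children of $t$ correspond to the components of $V_t\setminus S_t$, and $B_t:=\Gamma_t$. There are at most $H$ levels, $c(B_t)\le b_t+c(S_t)$, and
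\[
\Big(\sum_{t'\text{ child of }t}b_{t'}^2\Big)^{1/2}\le\frac{b_t}{\sqrt2}+m\,c(S_t).
\]
At the root $b_t=0$, so taking $\ell^2$ norms over $t$ gives $\sum_tb_t^2\le Cm^2\sum_tc(S_t)^2$. The sets $V_t$ on one level are disjoint, so $\sum_tc(S_t)^2\le4\tau H\|c\|^2$. This proves (b).

(a) As in generalized nested dissection \cite{LRT}, we copy each separator into all the parts. A counter records how likely a vertex is to have been copied, and the vertex is moved to $E_t$ once its counter is large.

Put $\beta:=\sqrt{18\tau}$. Each node will carry a region $R_t\supset V_t$ and a counter $g_t:R_t\to[0,2]$ with $\|g_t\|\le6\beta$. At the root, $R_t=[n]$ and $g_t=0$. Given a node $t$, set
\[
E_t:=\{v\in R_t:g_t(v)>1\},\qquad R:=R_t\setminus E_t,\qquad\partial_t:=R\setminus V_t.
\]
Then $|E_t|\le36\beta^2$. Consider three measures on $R$: the counting measure on $V_t\cap R$, the weights $c_v$ on $\partial_t$, and the weights $g_t(v)^2$. The union $S$ of three random halving sets satisfies $\E y(S)^2\le9\tau\|y\|^2$. By Markov's inequality, $\sum_{v\in S}g_t(v)\le\beta\|g_t\|$ with probability at least $1/2$. Let $S_t$ be $S$ conditioned on this event. Then, given the construction so far,
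\begin{equation}\label{separator}
\E y(S_t)^2\le\beta^2\|y\|^2\qquad\text{for all }y\in\R_+^R.
\end{equation}
Let $p_v$ be the conditional probability that $v\in S_t$. Taking $y=p$ in \eqref{separator} shows that $\|p\|\le\beta$.

Merge the components of $R\setminus S_t$ into groups for as long as possible, subject to each group having at most half of each of the three measures. At the end, at most one group has at most a quarter of every measure. For each measure, at most three groups have more than a quarter of it. So there are at most ten groups. Each group $K$ that meets $V_t$ gives a child $t'$ with
\[
V_{t'}:=K\cap V_t,\qquad R_{t'}:=K\cup S_t,\qquad g_{t'}:=(g_t+p)|_{R_{t'}}.
\]
Since $g_t\le1$ on $R$, we have $g_{t'}\le2$ and $\|g_{t'}\|\le(18\beta^2+6\beta^2)^{1/2}+\beta\le6\beta$. Since $|V_{t'}|\le|V_t|/2$, there are at most $H$ levels. By induction, $\ol{V_t}$ is covered by $R_t$ and the sets $E_u$ of the ancestors of $t$. Hence \eqref{cover} holds with $B_t:=\partial_t\cup S_t$.

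We now bound the cost. Since $\partial_{t'}\subset(\partial_t\cap K)\cup S_t$,
\[
\Big(\sum_{t'\text{ child of }t}c(\partial_{t'})^2\Big)^{1/2}\le\frac{c(\partial_t)}{\sqrt2}+\sqrt{10}\,c(S_t).
\]
As in (b), it follows that $\sum_tc(B_t)^2\le C\sum_tc(S_t)^2$.

A vertex of $E_t$ lies in the region of no child of $t$. A vertex $v\in R$ lies in at most ten such regions if $v\in S_t$, and in at most one otherwise. So the conditional expectation of $\sum_{t':\,v\in R_{t'}}e^{-9g_{t'}(v)}$, summed over the children of $t$, is at most
\[
(1+9p_v)e^{-9p_v}e^{-9g_t(v)}\le e^{-9g_t(v)}.
\]
Iterate from the root, and recall that counters are at most $2$. On each level, the expected number of nodes with $v\in R_t$ is at most $e^{18}$. The expected total number of nodes with $v\in E_t$ is also at most $e^{18}$. By \eqref{separator} and the bound $c(E_t)^2\le36\beta^2\|c_{E_t}\|^2$,
\[
\E\Phi(c)\le C\beta^2\,\E\sum_t\|c_{R_t}\|^2+36\beta^2H\,\E\sum_t\|c_{E_t}\|^2\le C\tau H\|c\|^2.
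\]
Some outcome satisfies the same bound, which proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Let $\mu$ be the law of $X$, and let $\nu$ have finite relative entropy $D$ with respect to $\mu$. We claim that the two laws, taken in either order, have a coupling $(X',X'')$ with
\begin{equation}\label{transport}
\E\sum_v\PP(X'_v\ne X''_v\mid X')^2\le\kappa_0(D+1),\qquad\kappa_0:=\kappa/6.
\end{equation}

Fix a dissection, and number its nodes $1,\ldots,N$ in depth-first post-order. The subtree of a node $t$ is then an interval $I_t$ ending at $t$. As for forests in \cite{ZLWW}, we reveal the variables from the leaves up: let $Y_t$ consist of the coordinates in $V_t$ that belong to no child of $t$. Then $(Y_1,\ldots,Y_{t-1})$ consists of the coordinates belonging to the children of $t$, together with some coordinates outside $\ol{V_t}$. By (GD), $X_{V_t}$ is independent of the coordinates outside $\ol{V_t}$. So $Y_t$ and $X_{\Gamma_t^c}$ are conditionally independent given $Y_1,\ldots,Y_{t-1}$.

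Realize each $Y_t$ as a function of $Y_1,\ldots,Y_{t-1}$ and of step $t$ of a Brownian motion. Then \eqref{influence} holds. Apply Proposition \ref{propcoupling}(a) with $\rho=\frac{d\nu}{d\mu}(X)$, and put
\[
X':=X(\omega),\quad X'':=X(\omega'),\quad p_t:=\PP(t\in Z\mid\omega),\quad q_t:=\PP(Z\cap I_t\ne\emptyset\mid\omega).
\]
Each step lies in at most $H$ of the intervals $I_t$, and $N\le nH$. Therefore
\[
\E\sum_t\big(p_t^2+q_t^2/H\big)\le C\log(2n)(D+1).
\]
For every bounded function $\alpha=\alpha(X')$ with values in $\R_+^n$, \eqref{cover} and the Cauchy--Schwarz inequality give
\[
\E\sum_v\alpha_v\II[X'_v\ne X_v'']\le\E\sum_t\big(\alpha(B_t)p_t+\alpha(E_t)q_t\big)\le\big(C\log(2n)(D+1)\,\E\Phi(\alpha)\big)^{1/2}.
\]
If all $E_t$ are empty, Proposition \ref{propcoupling}(b) gives this without the factor $\log(2n)$.

Now mix the couplings over the random dissection of Lemma \ref{lemdissect}, using part (b) if $m^2\le\log(2n)$ and part (a) otherwise. The law of $X'$ does not depend on the dissection, so the mixture satisfies
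\[
\E\sum_v\alpha_v\II[X'_v\ne X_v'']\le\big(\kappa_0(D+1)\,\E\|\alpha\|^2\big)^{1/2}
\]
for all such $\alpha$. Taking $\alpha_v=\PP(X'_v\ne X''_v\mid X')$ proves \eqref{transport}.

\emph{Part 1.} Put $w:=a\E f(X)+b\ge0$. Let $\nu$ be $\mu$ conditioned on the event in \eqref{upper}, which we may assume has positive probability $e^{-D}$. Then $s:=\int f\,d\nu-\E f(X)\ge t$. With $X'\sim\nu$, the self-bounding property and \eqref{transport} give $s^2\le\kappa_0(D+1)(w+as)$. Hence
\[
D+1\ge\frac{t^2}{\kappa_0(w+at)}.
\]
For \eqref{lower}, condition on the event there and take $X'\sim\mu$. This gives $D+1\ge t^2/(\kappa_0w)$. Both bounds now follow from $\min\{1,e^{1-x}\}\le2e^{-x/2}$.

\emph{Part 2.} Glue the couplings \eqref{transport} into a Markov chain $X',X'',X'''$ with laws $\nu$, $\mu$ and $\mu(\cdot\mid S)$. Since $X'''\in S$, the distance $d_T(X',S)$ is at most the norm of the vector $(\PP(X'_v\ne X_v'''\mid X'))_v$. By the triangle inequality and Jensen's inequality,
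\[
\int d_T^2(x,S)\,d\nu(x)\le2\kappa_0\Big(D+\log\frac1{\mu(S)}+2\Big).
\]
Choosing $\nu$ proportional to $e^{d_T^2/(2\kappa_0)}\mu$ gives $\E\exp(d_T^2(X,S)/(2\kappa_0))\le e^2/\mu(S)$. By Jensen's inequality,
\[
\E\exp(d_T^2(X,S)/\kappa)\le(e^2/\mu(S))^{1/3}\le2/\mu(S).
\]
For $t>0$ the two events in \eqref{tal} are disjoint, so the product of their probabilities is at most
\[
\min\big\{1/4,\ e^{2-t^2/(2\kappa_0)}\big\}\le(1/4)^{2/3}e^{2/3-t^2/\kappa}\le e^{-t^2/\kappa}.\qedhere
\]
\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof of part 1 of Theorem \ref{thmsharp}]
Choose a bramble and a unit vector $c\in\R_+^n$ such that every hitting set $U$ has $c(U)\ge\sqrt{\tau(\G)}$. We use additive secret sharing, as in \cite{BL}. Let $\zeta$ be a uniform random sign. Given $\zeta$, independently for each member $A$ of the bramble, choose signs $(\xi_{A,v})_{v\in A}$ uniformly subject to having product $\zeta$. Put $X_v:=(\xi_{A,v})_{A\ni v}$.

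Let $V_1$ and $V_2$ be disjoint and non-adjacent. A member contained in $V_1\cup V_2$ lies in one of the two sets, since it is connected. By the bramble property, one of the sets, say $V_2$, contains no member. So a member that meets $V_2$ has a vertex outside $V_1\cup V_2$. Its signs on $V_1\cup V_2$ are therefore independent and uniform, even given $\zeta$ and the signs of all other members. Thus $X_{V_1}$ and $X_{V_2}$ are independent.

Let $S$ be the set of possible values of $X$ with $\zeta=-1$. A value with $\zeta=1$ differs from each point of $S$ on a hitting set, so its convex distance from $S$ is at least $\sqrt{\tau(\G)}$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem \ref{thmsharp}]
\emph{The graph.} Take the complete $4$-ary tree of large height $h$, and put $k:=4^h$ and $\lambda:=9/8$. Draw $k$ independent percolations on the tree, in which each edge is open with probability $1/\lambda$. There are at most $4^{4h+4}$ unions of two downward paths, and each is open with probability at least $\lambda^{-2h}\ge3^h/k$. By Chernoff's bound, we can fix the $k$ percolations so that each such union is open in a fraction of them that is within a factor $2$ of its probability.

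Put $\varepsilon:=(c_0/h)^{1/2}$, with a small universal $c_0>0$ chosen below. Give the leaves $\ell$ independent uniform values $x_\ell\in\{-\varepsilon,\varepsilon\}$. The vertices of $\G$ are the pairs $(t,i)$, where $t$ is a node and $i\in[k]$. The variable $X_{t,i}$ lists the values of the leaves reached from $t$ by a downward path that is open in percolation $i$. In particular $X_{\ell,i}=x_\ell$. Two vertices are adjacent if their lists share a leaf, so (GD) holds.

Let the bag of a node $s$ consist of the pairs $(t,i)$ such that $s$ is reached from $t$ by a downward path open in percolation $i$. This is a tree decomposition with bags of size at most $2k\sum_{d\ge0}\lambda^{-d}=18k$. By \eqref{twtau}, $\tau(\G)\le18k$. There are at most $2\cdot16^h$ vertices. After adding isolated vertices with constant variables, we can reach any large $n$ with $h\ge c_*\log n$. It therefore suffices to find $S$ with
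\begin{equation}\label{goal}
\PP(X\in S)\ge c_*,\qquad\PP\big(d_T(X,S)\ge c_*\sqrt k\,h\big)\ge c_*.
\end{equation}

\emph{A statistic.} Put $z_\ell:=x_\ell$ at the leaves. At a node $t$ with children $t_1,\ldots,t_4$, let
\[
U_t:=\tfrac12(z_{t_1}+\ldots+z_{t_4}),\qquad u_t:=\max\{-\tfrac18,\min\{U_t,\tfrac18\}\},\qquad z_t:=u_t+u_t^2-\E(u_t+u_t^2).
\]
Let $\gamma_t:=1+2u_t\in[3/4,5/4]$. For each node $t$, let $g_t$ be the product of $\gamma_s/2$ over the strict ancestors $s$ of $t$. Denote the root by $o$. We first prove that
\begin{equation}\label{moments}
\PP(z_o\le0)\ge c_*,\qquad\PP(z_o\ge c_*\varepsilon)\ge c_*,\qquad\E\sum_tg_t^2\le Ch.
\end{equation}

Let $v_j$, $r_j$ and $q_j$ be the second, third and fourth moments of $z_t$ at height $j$. Thus $v_0=\varepsilon^2$, $r_0=0$ and $q_0=\varepsilon^4$. At height $j\ge1$, omitting the subscript $t$,
\[
\E U=0,\qquad\E U^2=v_{j-1},\qquad\E U^3=\tfrac12r_{j-1},\qquad\E U^4=\tfrac14q_{j-1}+\tfrac94v_{j-1}^2.
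\]
The function $\varphi:=u+u^2$ of $U$ satisfies, on the whole real line,
\[
|\varphi|\le\tfrac98|U|,\qquad|\varphi-U|\le3U^2,\qquad\varphi^2=U^2+2U^3+O(U^4),\qquad\varphi^3=U^3+O(U^4).
\]
Suppose that $v_0,\ldots,v_{j-1}\le2\varepsilon^2$. For small $\varepsilon$ we have $\|z\|_4\le\frac98\|U\|_4+3\|U\|_2^2\le2^{1/4}\|U\|_4$. Hence
\[
q_j\le\tfrac12q_{j-1}+18\varepsilon^4.
\]
Inductively $q_j\le36\varepsilon^4$, and then
\[
r_j=\tfrac12r_{j-1}+O(\varepsilon^4),\qquad v_j=v_{j-1}+r_{j-1}+O(\varepsilon^4).
\]
So $r_j=O(\varepsilon^4)$ and $v_j=\varepsilon^2+O(j\varepsilon^4)$, with universal implied constants. If $c_0=h\varepsilon^2$ is small enough, the induction continues up to the root with $\varepsilon^2/2\le v_j\le2\varepsilon^2$. By H\"older's inequality $\E|z_o|\ge v_h^{3/2}q_h^{-1/2}\ge c_*\varepsilon$. Since $\E z_o=0$, the Paley--Zygmund inequality, applied to the positive and negative parts of $z_o$, gives the first two bounds in \eqref{moments}.

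For the third bound, let $V(z):=1+4z+Bz^2$ with $B\ge8$, so that $V\ge1/2$. Since $(\frac54\cdot\frac98)^2<2$, we have
\[
\gamma^2=1+4U+O(U^2),\qquad\gamma^2z=U+O(U^2+\varepsilon^2),\qquad\gamma^2z^2\le2U^2+O(\varepsilon^4).
\]
Hence $\gamma^2V(z)\le1+8U+(C_1+2B)U^2+O(B\varepsilon^2)$, with $C_1$ universal. Fix $B:=\max\{8,C_1/2\}$. Given the leaves below a child $t'$ of $t$, the variable $U_t$ has mean $z_{t'}/2$ and second moment at most $z_{t'}^2/4+2\varepsilon^2$. Therefore
\[
\E\big[\gamma_t^2V(z_t)\mid\text{the leaves below }t'\big]\le(1+C\varepsilon^2)V(z_{t'}).
\]
Iterating from a node $t$ of depth $d$ up to the root gives
\[
\E g_t^2\le2\cdot4^{-d}(1+C\varepsilon^2)^h\,\E V(z_t)\le C4^{-d}.
\]
Summing over the nodes completes the proof of \eqref{moments}.

\emph{How many coordinates change.} Fix two leaf configurations $x$ and $y$. Define $\chi_\ell:=\II[x_\ell\ne y_\ell]$ at the leaves. At the other nodes, let $\Sigma_t$ be the sum of $\chi_{t'}$ over the children of $t$, and put $\chi_t:=\Sigma_t/(\Sigma_t+\lambda)$. We claim that
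\begin{equation}\label{capacity}
\#\{i:X_{t,i}(x)\ne X_{t,i}(y)\}\ge k\chi_t/8.
\end{equation}
This is the second moment argument of Lyons \cite{Lyons}. Suppose that $\chi_t>0$. Send a unit flow $\vartheta$ down from $t$, splitting it at each node in proportion to the values of $\chi$ at the children. The flow ends at leaves where $x$ and $y$ differ. By induction, $\sum_s\lambda^{d(t,s)}\vartheta_s^2=1/\chi_t$, where $s$ runs over the subtree of $t$ and $d$ is the tree distance. Put
\[
T_i:=\sum_\ell\vartheta_\ell\,\lambda^{d(t,\ell)}\,\II[\text{the path from $t$ to $\ell$ is open in percolation }i].
\]
By the choice of the percolations, the average of $T_i$ over $i\in[k]$ is at least $1/2$. Writing $\ell\wedge\ell'$ for the last common ancestor of two leaves, the average of $T_i^2$ is at most
\[
2\sum_{\ell,\ell'}\vartheta_\ell\vartheta_{\ell'}\lambda^{d(t,\ell\wedge\ell')}\le2\sum_s\lambda^{d(t,s)}\vartheta_s^2=\frac2{\chi_t}.
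\]
So $T_i>0$ for at least $k\chi_t/8$ indices $i$, which proves \eqref{capacity}.

\emph{The cost of lowering the statistic.} We next show that
\begin{equation}\label{certificate}
h^2\big(z_o(x)-z_o(y)\big)\le28\sum_tg_t(x)\chi_t.
\end{equation}
Put $\Delta_t:=(z_t(x)-z_t(y))_+$ and $\Psi_t:=\Delta_t+\Delta_t^2/(3\chi_t)$. If $\chi_t=0$, then $\Delta_t=0$, and we set $\Psi_t:=0$.

Consider an internal node with $\Delta_t>0$, and write $\gamma:=\gamma_t(x)$ and $w:=u_t(x)-u_t(y)$. Then $0<w\le\frac12\sum_{t'}\Delta_{t'}$, where $t'$ runs over the children of $t$, and $\Delta_t=\gamma w-w^2$. We use the Cauchy--Schwarz inequality, then $w\ge\Delta_t/\gamma$ and $\gamma\le5/4$, and finally $1/\chi_t=1+\lambda/\Sigma_t$:
\[
\frac\gamma2\sum_{t'}\Psi_{t'}\ \ge\ \gamma w+\frac{2\gamma w^2}{3\Sigma_t}\ \ge\ \Delta_t+\frac{16}{25}\Delta_t^2+\frac{8\Delta_t^2}{15\Sigma_t}\ \ge\ \Delta_t+\frac{4\Delta_t^2}{9\chi_t}.
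\]
Let $j\ge1$ be the height of $t$, and put $A_j:=(j+10)^2$. Since $A_j\le1.21A_{j-1}$,
\[
A_j\Psi_t-\frac\gamma2\sum_{t'}A_{j-1}\Psi_{t'}\le(A_j-A_{j-1})\Delta_t-\frac{A_{j-1}\Delta_t^2}{25\chi_t}\le\frac{25(A_j-A_{j-1})^2}{4A_{j-1}}\,\chi_t\le28\chi_t.
\]
The inequality between the two ends also holds when $\Delta_t=0$. At a leaf, $A_0\Psi_\ell\le28\chi_\ell$ provided that $\varepsilon\le1/10$. Multiply these inequalities by $g_t(x)$ and sum over all nodes. The sum telescopes to $A_h\Psi_o\le28\sum_tg_t(x)\chi_t$, which implies \eqref{certificate}.

\emph{Conclusion.} Let $S:=\{X(y):z_o(y)\le0\}$. By \eqref{moments}, $\PP(X\in S)\ge c_*$. By \eqref{moments} and Markov's inequality, with probability at least $c_*$ we have both $z_o(x)\ge c_*\varepsilon$ and $\sum_tg_t(x)^2\le Ch$. For such $x$, give the vertex $(t,i)$ the weight $g_t(x)$. This weight vector has norm at most $(Ckh)^{1/2}$. By \eqref{capacity} and \eqref{certificate},
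\[
d_T(X(x),S)\ge\frac{c_*\,k\,h^2\varepsilon}{\sqrt{kh}}\ge c_*\sqrt k\,h.
\]
This proves \eqref{goal}.
\end{proof}

\subsection{Proofs of the applications}
\begin{proof}[Proof of Theorem \ref{thmplanar}]
We use the planar separator theorem with costs and weights \cite{Djidjev,ADGM}: for nonnegative vertex costs $c$ and weights $w$ on a planar graph, there is a set $S$ with $c(S)\le C\|c\|$ such that each component of $\G-S$ has at most $2/3$ of the total weight.

The passage to brambles is standard (see \cite{Reed}). Let $U$ be a hitting set of least cost for a given bramble, and take $w=c\II_U$. If $S$ hits the bramble, then $c(U)\le c(S)$. Otherwise, all members that avoid $S$ lie in one component $K$ of $\G-S$. Then $S\cup(U\cap K)$ is a hitting set, so $c(U)\le c(S)+\frac23c(U)$. In both cases $c(U)\le3C\|c\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmeig}]
The function $f_s(M):=\lambda_1+\ldots+\lambda_s$ is the maximum of $\operatorname{tr}(\Pi M)$ over orthogonal projections $\Pi$ of rank $s$. Choose a maximizer $\Pi$ measurably in $M$. For any other symmetric matrix $M'$ with entries in $[-1,1]$,
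\[
f_s(M)-f_s(M')\le\sum_i2|\Pi_{ii}|\,\II[M_{ii}\ne M'_{ii}]+\sum_{i<j}4|\Pi_{ij}|\,\II[M_{ij}\ne M'_{ij}].
\]
The squares of these coefficients sum to at most $8\operatorname{tr}\Pi^2=8s$. Thus $f_s$ is weakly $\alpha$-$(0,8s)$-self-bounding. Since $\lambda_s=f_s-f_{s-1}$, the first claim follows from \eqref{upper} and \eqref{lower}, applied to both functions at $t/2$.

For the second claim, tile $\mathbb{Z}^2$ with bricks of width $2r$ and height $r$, shifting alternate rows by $r$. Two bricks at distance at most $r$ are neighbors in a triangular lattice. Group the entries $(M_{ij})_{i\le j}$ by brick. The resulting vector has at most $n^2$ coordinates and satisfies (GD, $7$) with a planar graph. By the Cauchy--Schwarz inequality, $f_s$ is weakly $\alpha$-$(0,16sr^2)$-self-bounding as a function of this vector. The claim now follows in the same way from Theorem \ref{thmplanar}.
\end{proof}

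\end{document}
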